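\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,array,cite}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Decay Function for Periodic Averaging among Agents with Unequal Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers periodic averaging on a smooth non-convex objective when agents complete different numbers of local updates, at most $\tau$, in each period. Xu, Li, Zhao and Zhang proposed to weight these updates by a decay function. We determine how much such a function can achieve. The measure is the gain $\Gamma$ in the optimization term $L\Delta/(\Gamma R)$ of a bound on the smallest squared gradient norm after $R$ periods. Existing analyses certify $\Gamma=O(1)$. We first show that unequal speeds alone can prevent convergence, even with identical data and exact gradients. For every distribution of speeds, we then give an explicit quantity $S$ such that the best gain of $m$ agents with learning rates up to $1/L$ is $S+O(\sqrt S+\log m)$, and an explicit decay function that attains it. For uniformly distributed speeds, the gain is $O(1)$ without decay and $(3+o(1))(7\tau/48)^{2/3}$ with the best decay, which is first constant and then linear. If only averaged models may be returned, the best gain for this distribution is $\Theta(\sqrt\tau)$.
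\end{abstract}

\section{Introduction}
Federated learning saves communication by letting agents update a shared model several times between two averaging operations \cite{McMahan}. Agents seldom work at the same pace. In multi-agent reinforcement learning, for instance, the time needed to collect a mini-batch depends on the agent's environment. The server then averages models that have received different numbers of updates.

Xu \emph{et al.} \cite{Xu} call this scheme variation-aware periodic averaging (VPA). They propose to multiply the $y$-th gradient of each period by a decreasing weight $D(y)$, and they work out the case of exponential weights and uniformly distributed numbers of updates. After $R$ periods, their bounds on the squared gradient norm have the form
\begin{equation}\label{eq:form}
\frac{L\Delta}{\Gamma R}+N\sigma^2 ,
\end{equation}
where $L$ is the smoothness constant, $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance. We call $\Gamma$ the \emph{gain}. Up to a constant, it is the number of gradient steps that one period is worth.

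The learning-rate condition of \cite{Xu} keeps $\Gamma$ below $1/2$, which one update per period already achieves. In contrast, equally fast agents with exact gradients simply run gradient descent, whose gain with step $1/L$ is $3\tau/4$ \cite{Abbas}. It is therefore natural to ask whether the loss of a factor $\tau$ is caused by the unequal speeds or by the analysis, and how much of it a decay function can recover.

Both answers come from one geometric fact. The descent path of a non-convex function can turn a corner. If some agents stop before the corner and others after it, their average lies off the path, where the objective can be much higher. We show that if the agents lag behind the corner by a mean distance $V$, this costs $V^2/4$ per period in the worst case, in normalized units and up to lower-order terms. The best decay function balances this cost against the progress along the path. Table~\ref{tb:rel} compares our results with the closest ones.

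\begin{table}[t]
\footnotesize\centering
\caption{Comparison with the closest results.}\label{tb:rel}
\begin{tabular}{m{0.44\linewidth}|m{0.44\linewidth}}
\toprule
\textbf{Earlier work} & \textbf{This paper}\\
\midrule
\cite{Xu,Nova}: unequal speeds, gain $O(1)$. & Gain $0.831\tau^{2/3}$ for uniform speeds, with a matching limit.\\
\hline
\cite{Qin}: non-convergence with different local objectives. & Non-convergence with one objective and exact gradients.\\
\hline
\cite{Abbas}: exact rate for one agent. & Leading constant for general speeds.\\
\hline
\cite{Luner}: one final average, convex objective. & Repeated averaging, non-convex objective.\\
\bottomrule
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We construct hard instances for every distribution of speeds and every schedule with steps up to $2/L$. For example, two agents with step $1/L$ whose numbers of updates differ by a large multiple of $\sqrt\tau$ have no convergence guarantee.
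\item We identify the optimal decay function and its gain, including the leading constant.
\item We determine the best gain up to a constant factor when the gradient is measured at averaged models, as in \cite{Xu}. It can be polynomially smaller than at local models.
\end{itemize}
These results concern the first term of \eqref{eq:form}. We do not optimize $N$, and for independent noise our value of $N$ is exponential in $\tau$.

Section~\ref{sec:rel} reviews related works, and Sections~\ref{sec:pre} and \ref{sec:model} set up the problem. Section~\ref{sec:vpa} gives the hard instances and Section~\ref{sec:decay} the optimal decay. Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Related Works}\label{sec:rel}
Unequal numbers of local updates have mostly been studied together with heterogeneous data. Wang \emph{et al.} \cite{Nova} show that they change the objective being minimized, and correct this by normalization. Ruan \emph{et al.} \cite{Ruan} and Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{HEW} adapt the aggregation weights for convex problems. The change of objective disappears when the data are identical, whereas the obstacle studied here remains. The non-convex bounds of the form \eqref{eq:form} known to us, such as those in \cite{Coop,Nova,Xu}, have a constant gain. This includes the decaying local steps of Fradin \emph{et al.} \cite{Fradin}.

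Sharp lower bounds for periodic averaging are known for convex objectives and equal speeds \cite{Woodworth,Glasgow,Patel}. Qin \emph{et al.} \cite{Qin} give a non-convex example that fails to converge for $\eta\ge2/(L\tau)$. In these works, the agents are separated by noise or by different local objectives. Our instances use neither.

With exact gradients, VPA is gradient descent restarted from a weighted average of its iterates, and is thus related to Lookahead \cite{Look}. Luner and Grimmer \cite{Luner} prove that a final average worsens the convex worst case for common step sizes. Without averaging, the exact non-convex rate is known \cite{Drori,Abbas,Rotaru}. We take from \cite{Drori,Abbas} the progress $h-h^2/4$ of a step of length $h/L$, and from \cite{Abbas} the one-dimensional function that attains it. We also use smooth interpolation \cite{Taylor,Drori} and the standard device of opening new coordinates as the method advances \cite{Carmon}. The convergence proof uses discrete forms of the evolution variational inequality \cite{AGS}, and compares upper and lower quadratic envelopes in the spirit of \cite{Lasry}.

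\section{Preliminaries}\label{sec:pre}
Table~\ref{tb:not} collects the notation. We write $a_+=\max\{a,0\}$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. All agents minimize the same function $F$ on a Euclidean space of arbitrary finite dimension.

\smallskip\noindent\textbf{Assumption 1 (\underline{A1})}
\begin{itemize}
\item[1.] $\nabla F$ is $L$-Lipschitz, that is, $F$ is $L$-smooth.
\item[2.] The initial value of $F$ is at most $\inf F+\Delta$.
\item[3.] Given the past, a mini-batch gradient $g(\theta)$ has mean $\nabla F(\theta)$ and variance at most $\sigma^2$.
\end{itemize}
The variance in \cite{Xu} may contain a further term $\beta\|\nabla F\|^2$. Our convergence bounds take $\beta=0$. Our hard instances have exact gradients, so they are admissible for all $\beta$ and $\sigma$.

\begin{table}[t]
\footnotesize\centering
\caption{Notation.}\label{tb:not}
\begin{tabular}{ll}
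\toprule
$m,\ R$ & Numbers of agents and of periods\\
$\tau_i,\ \tau$ & Updates of agent $i$ per period, and their maximum\\
$q_y$ & Fraction of agents with $\tau_i\le y$\\
$h_y$ & Normalized step $\eta LD(y)$\\
$t_n,\ \Phi_n,\ V_n$ & Length, progress and lag of the first $n$ steps\\
$\mu$ & Mean total step length of an agent\\
$\Gamma,\ \bar\Gamma$ & Gains at local and at averaged models\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Local Updates}
Agent $i$ performs $\tau_i\ge1$ updates in each period, and $\tau=\max_i\tau_i$. The \emph{speed profile} is
\[
q_y=\tfrac1m\,\#\{i:\tau_i\le y\},\qquad 0\le y<\tau .
\]
It is non-decreasing and $q_0=0$. The \emph{uniform profile} $q_y=y/\tau$ is the case treated in \cite[Corollary~1]{Xu}.

In period $r=0,\dots,R-1$, every agent starts from $\bar\theta_{r,0}$ and computes
\begin{equation}\label{eq:update}
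\theta^{(i)}_{r,y+1}=\theta^{(i)}_{r,y}-\eta D(y)\,\mathrm I(y<\tau_i)\,g(\theta^{(i)}_{r,y})
\end{equation}
for $0\le y<\tau$. The averaged models are $\bar\theta_{r,y}=\frac1m\sum_i\theta^{(i)}_{r,y}$, and the server sets $\bar\theta_{r+1,0}=\bar\theta_{r,\tau}$. VPA is the case $D\equiv1$. The decay-based method allows any $1=D(0)\ge D(1)\ge\dots\ge0$.

The method depends only on the \emph{schedule} $h_y=\eta LD(y)$. We allow every $h\in[0,2]^\tau$, monotone or not. Let $\phi(a)=a-a^2/4$, and for $0\le n\le\tau$ put
\[
t_n=\sum_{y<n}h_y,\quad \Phi_n=\sum_{y<n}\phi(h_y),\quad V_n=\sum_{y<n}q_yh_y .
\]
We also put $\mu=t_\tau-V_\tau=\frac1m\sum_it_{\tau_i}$.

\subsection{Optimization Objective}
The \emph{gain} $\Gamma(h)$ is the supremum of the numbers $\Gamma>0$ for which there is a finite $N$ such that
\begin{equation}\label{eq:gain}
\mathbb E\min_{r,y,i}\big\|\nabla F(\theta^{(i)}_{r,y})\big\|^2\le\frac{L\Delta}{\Gamma R}+N\sigma^2
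\end{equation}
for all $R$ and all instances satisfying \underline{A1}. It is $0$ if there is no such number. The gain $\bar\Gamma(h)$ is defined in the same way with the averaged models $\bar\theta_{r,y}$. The criterion of \cite{Xu} is the time average of $\|\nabla F(\bar\theta_{r,y})\|^2$. It is at least the minimum, so every limit on $\bar\Gamma$ applies to it. Our goal is to maximize the two gains for a given profile.

\section{Limits of Variation-aware Periodic Averaging}\label{sec:vpa}
\subsection{General Schedules}
\noindent\textbf{Theorem 1 (\underline{T1})} \textit{There are absolute constants $C_0,C_1$ with the following property. Fix a profile and $h\in[0,2]^\tau$, and let $n$ be the largest index with $t_n\le\mu$.}
\begin{itemize}
\item[1.] \textit{Both $\Gamma(h)$ and $\bar\Gamma(h)$ are at most $\mu$.}
\item[2.] \textit{If $V_n\ge C_0$, then}
\begin{equation}\label{eq:G}
\Gamma(h)\le G:=\big(\Phi_n-\tfrac14V_n^2+C_1V_n\big)_+ .
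\end{equation}
\textit{More precisely, for every $R$ there is an instance with $L=1$, $\sigma=0$ and $\Delta\le RG+C_h$ in which the gradient has norm $1$ at every local model. Here $C_h$ does not depend on $R$.}
\item[3.] \textit{If $V_n<C_0$, then $\Gamma(h)\le\Phi_n+O(\log 2m)$.}
\end{itemize}
The proof is in Appendix~B.

\smallskip\noindent\emph{Remarks:} If $G=0$ in part 2, averaging cancels all the progress of each period, and the worst-case error does not tend to zero as $R\to\infty$.

Part 1 implies a correction to \cite{Xu}. The bounds in its Section~V-C and Corollary~1 assert the gain $\eta L\tau/2$. They therefore cannot hold under \underline{A1} when $\sum_y(1-q_y)D(y)<\tau/2$. The cause is that its Lemma~4 is applied as if every agent made an unweighted update at every iteration.

\subsection{Schedules without Decay}
Let $\nu=\frac1m\sum_i\tau_i$, and let $\omega_1=\frac1m\sum_i|\tau_i-\nu|$ be the mean absolute deviation.

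\smallskip\noindent\textbf{Corollary 1 (\underline{C1})} \textit{Let $D\equiv1$, $\eta L\le2$ and $\omega_1>0$. There is an absolute constant $C$ such that the worst-case error does not tend to zero if $\eta L\ge C\nu/\omega_1^2$, even with $\sigma=0$. For every such $\eta\le 2/L$, the gain $\Gamma(h)$ is at most $C\nu^2/\omega_1^2$.}

The proof is in Appendix~C.

\smallskip\noindent\emph{Remarks:} For the uniform profile with $\tau\ge2$, both $\nu$ and $\omega_1$ are of order $\tau$. The condition $\eta L\tau=O(1)$ of \cite{Xu} is then necessary for VPA, and the gain is $O(1)$. Two agents whose numbers of updates differ by $k$ have $\omega_1=k/2$, so the step $1/L$ fails once $k\ge2\sqrt{C\tau}$. In \cite{Xu}, a larger spread of the $\tau_i$ lowers the noise term of the bound. By \underline{C1}, its effect on the optimization term is the opposite.

\section{Convergence Bound under the Optimal Decay}\label{sec:decay}
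\subsection{Gain at the Local Models}
Bound \eqref{eq:G} suggests the concave program
\begin{equation}\label{eq:S}
S=\max_{h\in[0,1]^\tau}\Big\{\sum_y\phi(h_y)-\frac14\Big(\sum_yq_yh_y\Big)^2\Big\}.
\end{equation}
Its solution belongs to the family
\begin{equation}\label{eq:hL}
h^\Lambda_y=\min\{1,\ 2(1-\Lambda q_y)_+\},\qquad\Lambda\ge0,
\end{equation}
and corresponds to the unique $\Lambda^*$ with $\sum_yq_yh_y^{\Lambda^*}=2\Lambda^*$ (Lemma~2). Each $h^\Lambda$ is an admissible decay function with $\eta=1/L$.

\smallskip\noindent\textbf{Theorem 2 (\underline{T2})} \textit{There is an absolute constant $\Lambda_0$ such that the following hold for every profile.}
\begin{itemize}
\item[1.] \textit{For $\Lambda=\max\{\Lambda^*,\Lambda_0\}$, we have $\Gamma(h^\Lambda)\ge S-O(1)$.}
\item[2.] \textit{Every $h\in[0,1]^\tau$ has $\Gamma(h)\le S+O(\sqrt S+\log m)$.}
\item[3.] \textit{Every $h\in[0,2]^\tau$ has $\Gamma(h)\le\frac43S+O(\sqrt S+\log m)$, and also $\Gamma(h)=O(S)$.}
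\end{itemize}
The proof is in Appendix~D.

\smallskip\noindent\emph{Remarks:} One step of length $1/L$ per period has gain at least $1/2$. Hence the best gain is $\Theta(S)$ for all profiles and all $m$. For equal speeds, $S=3\tau/4$, in agreement with \cite{Abbas}. By \eqref{eq:hL}, the weight of an update should depend only on the fraction of agents that have already stopped.

\smallskip\noindent\textbf{Corollary 2 (\underline{C2})} \textit{For the uniform profile,}
\[
\sup_{h\in[0,1]^\tau}\Gamma(h)=3\Big(\frac{7\tau}{48}\Big)^{2/3}+O(\tau^{1/3}).
\]
\textit{For large $\tau$, the exponential decay $D(y)=\lambda^{y/2}$ with $\eta=1/L$ and a suitable $\lambda=1-\Theta(\tau^{-2/3})$ has gain $\Theta(\tau^{2/3})$.}

The proof is in Appendix~E.

\smallskip\noindent\emph{Remarks:} The leading term is about $0.831\tau^{2/3}$. The optimal weight equals $1$ until $y\approx0.95\tau^{2/3}$, and then falls linearly to $0$ at $y\approx1.90\tau^{2/3}$. Thus the decay proposed in \cite{Xu} improves the optimization term by a polynomial factor, but it remains a factor of order $\tau^{1/3}$ short of equal speeds. Our absolute constants are large, so the leading constant is an asymptotic statement.

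The proof of \underline{T2} gives an $N$ exponential in $\tau$, so its guarantee is useful only for accurate gradients. This cost disappears if the agents share their gradient samples, which is the case of a single stochastic run restarted from an average of its iterates. For any $1\le t\le\tau$ with $\sum_{y<t}q_y^2\le1/4$, the schedule $h_y=\mathrm I(y<t)$ then satisfies \eqref{eq:gain} with the right-hand side
\begin{equation}\label{eq:shared}
\frac{4L\Delta}{tR}+5\sigma^2
\end{equation}
(Appendix~F). For $\tau\ge2$, the uniform profile permits $t=\lfloor(3\tau^2/4)^{1/3}\rfloor$.

\subsection{Gain at the Averaged Models}
An averaged model must stay close to the descent path to inherit a small gradient from it. This is a stronger requirement than not losing objective value. Define
\[
W=\max\{t\in\{1,\dots,\tau\}:\ t\,q_{t-1}\le1\}.
\]

\noindent\textbf{Theorem 3 (\underline{T3})} \textit{For every profile, the schedule $h_y=\mathrm I(y<W)$ has $\bar\Gamma(h)\ge W/16$. Every $h\in[0,2]^\tau$ has $\bar\Gamma(h)=O(W)$.}

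The proof is in Appendix~F.

\smallskip\noindent\emph{Remarks:} The first claim also holds for the time average over the first $W$ iterations of each period. This is the criterion of \cite{Xu} with the period shortened to $W$. Table~\ref{tb:ex} evaluates $S$ and $W$ for three profiles.

\begin{table}[t]
\footnotesize\centering
\caption{The best gains for three profiles.}\label{tb:ex}
\begin{tabular}{m{0.32\linewidth}|c|c}
\toprule
Profile & $S$ (local) & $W$ (averaged)\\
\midrule
Equal speeds & $3\tau/4$ & $\tau$\\
\hline
Uniform & $\approx0.831\tau^{2/3}$ & $\approx\tau^{1/2}$\\
\hline
A fraction $p$ makes one update, the rest $\tau$ & $\Theta(\min\{\tau,p^{-2}\})$ & $\Theta(\min\{\tau,p^{-1}\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
On non-convex objectives, unequal speeds limit periodic averaging even without noise or data heterogeneity. We have found how much of the resulting loss a decay function can recover, and which function does so.

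Three questions remain. The first is the best trade-off between $\Gamma$ and $N$ under independent noise. The second is the exact leading constant for steps above $1/L$. The third is the gain of the consensus-based method of \cite{Xu}, in which the agents no longer follow a common path.

\appendices
\section{Proof Preliminaries}
Dividing $F$ by $L$, we assume $L=1$. The symbol $C_h$ denotes finite constants that may depend on the schedule and the profile, but not on $R$.

The \emph{exact path} from $x_0$ is $x_{y+1}=x_y-h_yg_y$, where $g_y=\nabla F(x_y)$. With exact gradients, agent $i$ is at $x_{\min\{y,\tau_i\}}$ after $y$ iterations. The averaged model is then
\begin{equation}\label{eq:avg}
\bar x_y=x_y+v_y,\qquad v_y=\sum_{j<y}q_jh_jg_j .
\end{equation}
We abbreviate $\bar x=\bar x_\tau$ and $v=v_\tau$.

Two triples $(x,g,f)$ and $(x',g',f')$ are \emph{compatible} if
\begin{multline}\label{eq:comp}
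\big|f'-f-\tfrac12\langle g+g',x'-x\rangle\big|+\tfrac14\|g'-g\|^2\\
\le\tfrac14\|x'-x\|^2 .
\end{multline}

\noindent\textbf{Lemma 1} (\cite{Taylor}, \cite[Theorem~7]{Drori}; see also \cite[Theorem~1]{Abbas})\textbf{.} \textit{Finitely many triples $(x_j,g_j,f_j)$ are pairwise compatible if and only if some $1$-smooth $F$ has $F(x_j)=f_j$ and $\nabla F(x_j)=g_j$ for all $j$. In that case, $F$ can be chosen with $\inf F=\min_j(f_j-\frac12\|g_j\|^2)$.}

\smallskip
Let $J(h)$ be the objective in \eqref{eq:S}, and let $V(h)=\sum_yq_yh_y$. Put $\phi^*(a)=\max_{0\le b\le1}(\phi(b)-ab)$. It equals $\frac34-a$ on $[0,\frac12]$ and $(1-a)_+^2$ on $[\frac12,\infty)$. Let
\[
M(\Lambda)=\Lambda^2+\sum_y\phi^*(\Lambda q_y).
\]

\noindent\textbf{Lemma 2.} \textit{We have $S=J(h^{\Lambda^*})=M(\Lambda^*)=\min_{\Lambda\ge0}M(\Lambda)$, and hence $S\ge(\Lambda^*)^2+\frac34$. Moreover,}
\begin{align}
J(h^\Lambda)&\ge S-(\Lambda-V(h^\Lambda)/2)^2,\label{eq:J1}\\
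J(h)&\le S-(\Lambda^*-V(h)/2)^2\quad\text{for }h\in[0,1]^\tau.\label{eq:J2}
\end{align}
\textit{For $h\in[0,2]^\tau$, \eqref{eq:J2} holds with $\frac43S$ in place of $S$.}
\begin{proof}
For all $h$ and $\Lambda$,
\[
J(h)+\Big(\Lambda-\frac{V(h)}2\Big)^2=\Lambda^2+\sum_y\big(\phi(h_y)-\Lambda q_yh_y\big).
\]
On $[0,1]^\tau$, the right-hand side is at most $M(\Lambda)$, with equality at $h^\Lambda$. The function $2\Lambda-V(h^\Lambda)$ is continuous, strictly increasing, unbounded and non-positive at $0$. So it has a unique zero $\Lambda^*$, and $J(h^{\Lambda^*})=M(\Lambda^*)$. Since $J(h)\le M(\Lambda)$ always, the claims for $[0,1]^\tau$ follow. For the last claim, use $\phi(b)-ab\le(1-a)_+^2\le\frac43\phi^*(a)$ for $a,b\ge0$.
\end{proof}

\noindent\textbf{Lemma 3.} \textit{Let $h\in[0,1]^\tau$, and let $(x_y)$ be the exact path from $\bar\theta_{r,0}$. Then $\theta^{(i)}_{r,y}-x_{\min\{y,\tau_i\}}$ and $\bar\theta_{r,y}-\bar x_y$ have second moments at most $4^\tau\sigma^2$.}
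\begin{proof}
An update multiplies the norm of the first difference by at most $2$ and adds a noise term with root mean square at most $\sigma$. The second difference is the average of the first over $i$.
\end{proof}

\section{Proof of Theorem 1}
\subsection{A Path with a Corner}
Let $c=1/100$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Fix $\kappa\in[-c,c]$ and any index $n$ with $t_n\ge\pi/(2c)$. Define $x_0=0$ and $x_{y+1}=x_y+h_yu_y$, where
\begin{align*}
u_y&=(\cos a_y,\sin a_y),& a_y&=\big(\tfrac\pi2-c(t_n-t_y)\big)_+&&(y\le n),\\
u_y&=(1+\kappa s_y)e_2,& s_y&=\|x_y-x_n\|&&(y\ge n).
\end{align*}
The path runs along $e_1$, turns, and continues along $e_2$. For $y\ge n$,
\begin{equation}\label{eq:speed}
1+\kappa s_y=\prod_{n\le j<y}(1+\kappa h_j)>0 .
\end{equation}
All $u_y$ lie in the non-negative quadrant, so every arc is at most $\sqrt2$ times as long as its chord. Also $\|u_{y+1}-u_y\|\le c\|x_{y+1}-x_y\|$.

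Let $n_0$ be the last index with $a_{n_0}=0$, so that $t_n-t_{n_0}=O(1)$. Set $f_0=0$ and
\[
f_{y+1}=f_y-\tfrac12\langle u_y+u_{y+1},x_{y+1}-x_y\rangle+\tfrac14h_y^2\,\mathrm I(y<n_0).
\]
Then $f_{n_0}=-\Phi_{n_0}$ and $f_n=-\Phi_n+O(1)$.

\smallskip\noindent\textbf{Lemma 4.} \textit{The triples $(x_y,-u_y,f_y)$, $0\le y\le\tau$, are pairwise compatible.}
\begin{proof}
For $j<k$, let $E_{jk}=f_k-f_j+\frac12\langle u_j+u_k,x_k-x_j\rangle$.

If $k\le n_0$, then $u_j=u_k$ and $E_{jk}=\frac14\sum_{j\le y<k}h_y^2\le\frac14\|x_k-x_j\|^2$.

If $j\ge n_0$, let $s$ be the length of the arc from $x_j$ to $x_k$. We have
\[
E_{jk}=\tfrac12\sum_{j\le y<k}\langle u_j-u_y+u_k-u_{y+1},\,x_{y+1}-x_y\rangle,
\]
so $|E_{jk}|\le cs^2/2$. The left-hand side of \eqref{eq:comp} is at most $(c/2+c^2/4)s^2\le s^2/8\le\frac14\|x_k-x_j\|^2$.

If $j<n_0<k$, write $x_{n_0}-x_j=ae_1$ and $z=x_k-x_{n_0}$. Then
\[
E_{jk}=E_{jn_0}+E_{n_0k}-\tfrac a2\big(1-\langle u_k,e_1\rangle\big).
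\]
Let $s$ be the length of the arc from $x_{n_0}$ to $x_k$. A step that starts within arc length $2$ of $x_{n_0}$ advances along $e_1$ by at least half its length. Hence
\[
0\le1-\langle u_k,e_1\rangle\le\min\{1,cs\}\le\min\{1,s/2\}\le\langle z,e_1\rangle .
\]
By the first two cases, the left-hand side of \eqref{eq:comp} is at most $\frac14a^2+\frac14\|z\|^2+\frac a2\langle z,e_1\rangle=\frac14\|x_k-x_j\|^2$.
\end{proof}

\subsection{Joining the Periods}
Let $U_n(\kappa)=\frac1m\sum_{i:\tau_i>n}s_{\tau_i}$. It is continuous in $\kappa$, and
\begin{equation}\label{eq:U0}
U_n(0)=\sum_{y\ge n}(1-q_y)h_y=V_n+\mu-t_n .
\end{equation}
The turn has length $O(1)$, so \eqref{eq:avg} gives
\begin{equation}\label{eq:xbar}
\bar x=x_n-V_ne_1+U_n(\kappa)e_2+O(1).
\end{equation}
In $(\mathbb R^2)^R$, with blocks numbered from $0$, put
\[
X_{r,y}=(\underbrace{\bar x,\dots,\bar x}_{r},\,x_y,\,0,\dots,0).
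\]

\noindent\textbf{Lemma 5.} \textit{There are absolute constants $C_0\ge\pi/(2c)$ and $C_1$ with the following property. Suppose that $V_n\ge C_0$ and $|U_n(\kappa)-V_n|\le2$. Let $G=\Phi_n$; if $\kappa=0$, we may instead take $G$ from \eqref{eq:G}. Then there is a $1$-smooth $F$ with $F(0)-\inf F\le RG+C_h$ whose gradient at $X_{r,y}$ is $-u_y$ in block $r$ and zero elsewhere.}
\begin{proof}
We will take $C_0\ge4C_1$, so that $0\le G\le\Phi_n$. Assign to $X_{r,y}$ the stated gradient and the value $f_y-rG$. By Lemmas~1 and 4, it suffices to check the pairs $X_{r,y}$, $X_{r+k,j}$ with $k\ge1$. Let
\[
A(x,u,f)=\tfrac14\|x\|^2-\tfrac12\|u\|\|x\|-\tfrac14\|u\|^2-|f|.
\]
The two gradients lie in different blocks. Thus \eqref{eq:comp} follows from
\begin{multline}\label{eq:three}
A(\bar x-x_y,u_y,f_y+G)+A(x_j,u_j,f_j)\\
+(k-1)\big(\tfrac14\|\bar x\|^2-G\big)\ge0 .
\end{multline}

By \eqref{eq:xbar}, the coordinates of $\bar x$ sum to $t_n+O(1)$. Since $t_n\ge V_n\ge C_0$ and $G\le t_n$, the third term is non-negative for large $C_0$.

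For the other terms, let $p\in\{0,n\}$ and suppose that $\|x_y-x_p\|\le3w$. Between the indices $p$ and $y$ we have $\|u\|\le1+3\kappa_+w$. Each step changes $f$ by at most its length times this bound. So $|f_y-f_p|\le3\sqrt2\,w(1+3\kappa_+w)$. For any $x$ with $\|x\|=w$, it follows that
\[
A(x,u_y,f_y-f_p)\ge\psi(w):=\big(\tfrac14-15\kappa_+\big)w^2-5w-1 .
\]
The leading coefficient is at least $1/10$. Hence $\psi\ge-64$, and $\psi$ increases on $[25,\infty)$. Taking $p=0$ shows that the second term of \eqref{eq:three} is at least $-64$.

Now let $w=\|\bar x-x_y\|$. By \eqref{eq:xbar}, $w\ge V_n-O(1)$: use the second coordinate if $y\le n$ and the first if $y\ge n$. Therefore $\|x_y-x_n\|\le w+\sqrt2V_n+O(1)\le3w$ for large $C_0$. Taking $p=n$ shows that the first term is at least $\psi(w)-|f_n+G|$. So \eqref{eq:three} holds whenever
\[
\Phi_n-G\le\psi(V_n-O(1))-O(1).
\]
The right-hand side is non-negative for large $C_0$, which settles the case $G=\Phi_n$. If $\kappa=0$, it is at least $\frac14V_n^2-C_1V_n$ for an absolute $C_1$, which settles the other case. None of the $O(1)$ terms depends on $C_0$, so $C_0$ can be chosen last.
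\end{proof}

On this function, the method started at $0$ with exact gradients visits the points $X_{r,y}$. Indeed, the average of the $X_{r,\tau_i}$ over $i$ is $X_{r+1,0}$. If $\kappa\ge0$, all gradients at these points have norm at least $1$. Letting $R\to\infty$ in \eqref{eq:gain} then gives $\Gamma(h)\le G$.

\subsection{The Three Claims}
From now on, $n$ is the index in \underline{T1}, so $0\le\mu-t_n\le2$.

\emph{Part 1.} On the real line, let $F'=-1$ up to $R\mu+t_\tau$. Beyond that point, let $F'$ rise to $0$ with slope $1$ and stay there. Starting from $0$, each period advances the average by $\mu$. All local and averaged models have gradient $-1$, and $\Delta\le R\mu+C_h$.

\emph{Part 2.} By \eqref{eq:U0}, Lemma~5 applies with $\kappa=0$.

\emph{Part 3.} Let $\ell=C_2\log2m$ for a large absolute constant $C_2$.

Suppose first that $t_\tau>\mu+\ell$. Let $n'$ be the first index with $t_{n'}\ge\mu+C_0$. Then $t_{n'}-t_n\le C_0+4$, so $V_{n'}\le2C_0+4$. By \eqref{eq:U0}, $V_{n'}\ge U_{n'}(0)+C_0$. Some agent has $\tau_i=\tau$, so \eqref{eq:speed} gives
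\[
U_{n'}(c)\ge\frac{e^{c(t_\tau-t_{n'})/2}-1}{cm}\ge2C_0+4
\]
for large $C_2$. By continuity, $U_{n'}(\kappa)=V_{n'}$ for some $\kappa\in[0,c]$. Lemma~5 yields $\Gamma(h)\le\Phi_{n'}\le\Phi_n+O(1)$.

Suppose now that $t_\tau\le\mu+\ell$. Modify the function of part 1 on each interval $[r\mu+t_y,\,r\mu+t_{y+1}]$ with $r<R$, $y<n$ and $t_y\ge\ell$. There, as in \cite{Abbas}, add to $F'$ the distance to the nearer endpoint. The intervals of period $r$ lie in $[r\mu+\ell,(r+1)\mu]$, so their interiors are disjoint and $F$ remains $1$-smooth.

The points $r\mu+t_j$ lie in $[r\mu,(r+1)\mu+\ell]$, and none of them is interior to a modified interval. The run and its gradients are therefore unchanged. Each modified interval reduces $\Delta$ by $h_y^2/4$. Hence
\[
\Gamma(h)\le\mu-\tfrac14\sum_{y<n,\ t_y\ge\ell}h_y^2\le\Phi_n+2+\tfrac12(\ell+2).
\]
This proves \underline{T1}.\hfill$\square$

\section{Proof of Corollary 1}
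Here $\mu=\eta L\nu$, and
\[
V_n=\tfrac1m\sum_i(t_n-t_{\tau_i})_+\ge\frac{\mu\,\omega_1}{2\nu}-2 .
\]
Unless part 2 of \underline{T1} applies with $G=0$, we have $V_n<C_0$ or $\frac14V_n^2<\mu+C_1V_n$. In both cases, $\mu\omega_1/\nu=O(1+\sqrt\mu)$. Since $\omega_1\le2\nu$, this gives $\mu<C\nu^2/\omega_1^2$ for an absolute $C$. The first claim follows, and the second then follows from $\Gamma(h)\le\mu$.\hfill$\square$

\section{Proof of Theorem 2}
\subsection{Parts 2 and 3}
Let $h\in[0,1]^\tau$, and apply \eqref{eq:J2} to the truncated schedule $h_y\mathrm I(y<n)$. This gives
\begin{align*}
\Phi_n-\tfrac14V_n^2+C_1V_n&\le S-(\Lambda^*-V_n/2)^2+C_1V_n\\
&\le S+2C_1\Lambda^*+C_1^2=S+O(\sqrt S).
\end{align*}
If $V_n<C_0$, it also gives $\Phi_n\le S+O(1)$. Part 2 now follows from \underline{T1}. For $h\in[0,2]^\tau$, the same argument applies with $\frac43S$. The logarithm appears only when $V_n<C_0$, and in that case $\Gamma(h)\le\mu\le2\Phi_n+2=O(S)$.

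\subsection{Descent within One Period}
Bounding $F(\bar x)$ directly would charge $\frac12\|v\|^2$ for averaging. To obtain the sharp coefficient $\frac14$, we compare a paraboloid above $F$, centered at the end of one path, with a paraboloid below $F$, centered at the start of the next.

\smallskip\noindent\textbf{Lemma 6.} \textit{Let $1=h_0\ge h_1\ge\dots\ge0$ and $T:=t_\tau\ge5$. Put $\vartheta=1+2^{1-T}$ and $w_*=e^{-8}/30$. There are weights $w_y$, depending only on $h$, with $w_0=0$, $w_*\le w_y\le1$ for $y\ge1$, and $\sum_yh_y(1-w_y)\le8$, such that the following holds. Every exact path determines numbers $b\le F(x_0)$ and $B$ with}
\begin{gather}
b-\tfrac\vartheta2\|z-x_0\|^2\le F(z)\le B+\tfrac12\|z-x_\tau\|^2\ \ \text{for all }z,\label{eq:env}\\
b-B\ge\sum_yw_y\phi(h_y)\|g_y\|^2.\label{eq:bB}
\end{gather}
\begin{proof}
Let $P_y=F(x_y)-\frac{h_y}2\|g_y\|^2$ and $d_y=\frac12\|z-x_y\|^2$. Expanding $d_{y+1}$ and using $|F(z)-F(x_y)-\langle g_y,z-x_y\rangle|\le d_y$, we obtain
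\begin{equation}\label{eq:evi}
(1-h_y)d_y\le d_{y+1}-h_y(F(z)-P_y)\le(1+h_y)d_y .
\end{equation}
Let $\rho_y=\prod_{j\ge y}(1-h_j)$ and $\alpha_y=\prod_{j<y}(1+h_j)^{-1}$. Then $\rho_0=0$, $\rho_\tau=1$, $\alpha_1=\frac12$ and $\alpha_\tau\le2^{-T}$. Also $h_y\rho_{y+1}=\rho_{y+1}-\rho_y$ and $h_y\alpha_{y+1}=\alpha_y-\alpha_{y+1}$. Define the convex combinations
\[
B=\sum_yh_y\rho_{y+1}P_y,\qquad b=\frac{\sum_yh_y\alpha_{y+1}P_y}{1-\alpha_\tau}.
\]
Multiplying the left inequality in \eqref{eq:evi} by $\rho_{y+1}$ and summing gives $F(z)-B\le d_\tau$. Multiplying the right one by $\alpha_{y+1}$ and summing gives $0\le d_0+(1-\alpha_\tau)(F(z)-b)$. Since $(1-\alpha_\tau)^{-1}\le\vartheta$, this proves \eqref{eq:env}.

Next, \eqref{eq:comp} for $x_y$ and $x_{y+1}$ gives
\begin{multline*}
F(x_y)-F(x_{y+1})\ge\tfrac{3h_y-h_y^2}4\|g_y\|^2+\tfrac{h_y}4\|g_{y+1}\|^2\\
+\tfrac{1-h_y}4\|g_{y+1}-g_y\|^2 .
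\end{multline*}
As $h$ is non-increasing, for $1\le y<\tau$ we get
\[
P_{y-1}-P_y\ge\tfrac{h_{y-1}(1-h_{y-1})}4\|g_{y-1}\|^2+\tfrac{3h_y}4\|g_y\|^2\ge0 .
\]
In particular, $b\le P_0\le F(x_0)$. Summation by parts and the inequality $\alpha_\tau\ge\alpha_y\rho_y$ yield
\begin{align*}
b-B&=\sum_{y=1}^{\tau-1}\Big(1-\rho_y-\frac{\alpha_y-\alpha_\tau}{1-\alpha_\tau}\Big)(P_{y-1}-P_y)\\
&\ge\sum_{y=1}^{\tau-1}(1-\rho_y)\big(1-\tfrac43\alpha_y\big)(P_{y-1}-P_y)\\
&\ge\sum_{y=1}^{\tau-1}w'_y\,\phi(h_y)\|g_y\|^2,
\end{align*}
where $w'_y=(1-\rho_{y+1})(1-\frac43\alpha_y)$. Put $w'_0=0$. Since $\alpha_y\le2\alpha_{y+1}$,
\[
\sum_yh_y(1-w'_y)\le1+\sum_yh_y\rho_{y+1}+\tfrac83\sum_{y\ge1}h_y\alpha_{y+1}\le4 .
\]

It remains to raise the weights near the end of the period. Let $I=\{y:\sum_{j>y}h_j<1\}$. Let $I'$ be the shortest block of indices immediately before $I$ whose steps sum to at least $1$. The steps in each of the two sets sum to less than $2$, and $0\notin I\cup I'$ because $T\ge5$. For $y\ge1$ outside $I$, we have $w'_y\ge(1-e^{-1})/3\ge1/5$.

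Smoothness gives $\|g_{y+1}\|\le(1+h_y)\|g_y\|$. So $\|g_y\|\le e^4\|g_j\|$ for $y\in I$ and $j\in I'$, and
\[
\sum_{y\in I}\phi(h_y)\|g_y\|^2\le3e^8\sum_{j\in I'}\phi(h_j)\|g_j\|^2 .
\]
We may therefore take $w_y=w_*$ on $I$, $w_y=w'_y-\frac1{10}$ on $I'$, and $w_y=w'_y$ elsewhere. This increases $\sum_yh_y(1-w_y)$ by at most $4$.
\end{proof}

\noindent\textbf{Lemma 7.} \textit{In the setting of Lemma~6, suppose that all vectors $g_0,\dots,g_{\tau-1}$ satisfy}
\begin{equation}\label{eq:net}
\sum_yw_y\phi(h_y)\|g_y\|^2-\tfrac\vartheta4\|v\|^2\ge\Gamma\min_y\|g_y\|^2 ,
\end{equation}
\textit{where $v=\sum_yq_yh_yg_y$. Then $\Gamma(h)\ge\Gamma$.}
\begin{proof}
Use the subscript $r$ for the exact path from $\bar\theta_{r,0}$. The next period starts at $x_{r,\tau}+v_r+\varepsilon_r$, where $\mathbb E\|\varepsilon_r\|^2\le4^\tau\sigma^2$ by Lemma~3. Apply \eqref{eq:env} for both periods at the midpoint of this point and $x_{r,\tau}$. Since $\vartheta>1$, Young's inequality gives
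\[
b_{r+1}-B_r\le\tfrac{1+\vartheta}8\|v_r+\varepsilon_r\|^2\le\tfrac\vartheta4\|v_r\|^2+C_h\|\varepsilon_r\|^2 .
\]
Also $b_0-B_{R-1}\le\Delta$, because $B\ge F(x_\tau)$. Summing \eqref{eq:bB} and \eqref{eq:net} over $r$, we obtain
\[
\Gamma\sum_r\mathbb E\min_y\|g_{r,y}\|^2\le\Delta+C_hR\sigma^2 .
\]
For an agent with $\tau_i=\tau$ and any $\delta>0$,
\[
\|\nabla F(\theta^{(i)}_{r,y})\|^2\le(1+\delta)\|g_{r,y}\|^2+(1+\tfrac1\delta)\|\theta^{(i)}_{r,y}-x_{r,y}\|^2 .
\]
By Lemma~3, \eqref{eq:gain} holds with the gain $\Gamma/(1+\delta)$ and a finite $N$.
\end{proof}

\subsection{Part 1}
Let $\Lambda_0^2=8/w_*$, $\Lambda=\max\{\Lambda^*,\Lambda_0\}$, $h=h^\Lambda$ and $V=V(h)$. Then $V\le2\Lambda$, with equality if $\Lambda=\Lambda^*$. By \eqref{eq:J1},
\[
T\ge J(h)\ge S-\Lambda_0^2 .
\]
If $T<5$, then $S=O(1)$ and there is nothing to prove. Otherwise Lemma~6 applies.

Whenever $h_y>0$, we have $\Lambda q_y\le1-h_y/2$. Therefore
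\[
V':=\sum_{y\ge1}\frac{q_yh_y}{w_y}\le V+\frac8{w_*\Lambda}=V+\frac{\Lambda_0^2}\Lambda\le3\Lambda .
\]
Since $q_0=0$, the Cauchy--Schwarz inequality gives $\|v\|^2\le V'\sum_yw_yq_yh_y\|g_y\|^2$. The left-hand side of \eqref{eq:net} is thus at least
\[
\sum_yw_y\big(\phi(h_y)-\tfrac\vartheta4V'q_yh_y\big)\|g_y\|^2 .
\]
Every coefficient is non-negative, because $\vartheta V'/4\le\Lambda$. The coefficients sum to at least
\[
\Phi_\tau-8-\tfrac\vartheta4V'V\ge J(h)-8-\tfrac12\Lambda_0^2-3\cdot2^{-T}\Lambda^2 .
\]
Finally, $\Lambda^2\le\max\{S,\Lambda_0^2\}\le T+\Lambda_0^2$, so this is $S-O(1)$. Lemma~7 completes the proof.\hfill$\square$

\section{Proof of Corollary 2}
The function $\phi^*$ is monotone, and $\int_0^1\phi^*=7/24$. Comparing the sum in $M$ with an integral gives
\[
M(\Lambda)=\Lambda^2+\frac{7\tau}{24\Lambda}+O(1)\qquad(\Lambda\ge1),
\]
and $M(\Lambda)\ge7\tau/24$ for $\Lambda<1$. By Lemma~2, $S=3(7\tau/48)^{2/3}+O(1)$. Strong convexity of $M$ gives $\Lambda^*=(7\tau/48)^{1/3}+O(1)$. A run with exact gradients depends on the agents only through the profile, so we may take $m=\tau$ in part 2 of \underline{T2}. The first claim follows.

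For the second claim, let $h_y=e^{-y/t}$ with $t=\epsilon\tau^{2/3}$, where $\epsilon$ is a small absolute constant and $\tau$ is large. Then $\sum_yh_yq_y^2=O(\epsilon^3)$, so $\|v\|^2\le O(\epsilon^3)\sum_{y\ge1}h_y\|g_y\|^2$. Hence \eqref{eq:net} holds with $\Gamma=\frac12w_*\sum_{y\ge1}h_y=\Theta(\tau^{2/3})$. The first claim gives the matching limit.\hfill$\square$

\section{Proof of Theorem 3 and of \eqref{eq:shared}}
\subsection{The Convergence Bounds}
We use the descent lemma in the form
\begin{equation}\label{eq:desc}
F(z)\le F(x_y)-\tfrac12\|g_y\|^2+\tfrac12\|z-x_y+g_y\|^2 .
\end{equation}
Let $h_y=\mathrm I(y<W)$, and let $Q=\sum_{y<W}\|g_y\|^2$ on the exact path from $\bar\theta_{r,0}$. We have $q_0=0$ and $q_y\le1/W$ for $y<W$. So every $v_y$ satisfies
\[
\|v_y\|^2\le\tfrac{W-1}{W^2}Q\le\min\{Q/4,\ Q/W\}.
\]
Apply \eqref{eq:desc} with $z=x_{y+1}$ for $y<W-1$, and with $z=\bar\theta_{r+1,0}=x_W+v+\varepsilon_r$ for $y=W-1$. This gives
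\[
F(\bar\theta_{r+1,0})\le F(\bar\theta_{r,0})-Q/4+\|\varepsilon_r\|^2 .
\]
Moreover, $\sum_{y<W}\|\nabla F(\bar x_y)\|^2\le\sum_{y<W}2(\|g_y\|^2+\|v_y\|^2)\le4Q$. Sum over $r$, and use Lemma~3 as in the proof of Lemma~7. We get $\bar\Gamma(h)\ge W/16$.

For \eqref{eq:shared}, all agents follow one path $x_{y+1}=x_y-g_y-\xi_y$, $y<t$, where $\xi_y$ is the noise. With $Q=\sum_{y<t}\|g_y\|^2$, the same use of \eqref{eq:desc} gives
\begin{multline*}
F(\bar\theta_{r+1,0})\le F(\bar\theta_{r,0})-\tfrac12Q+\tfrac12\sum_{y<t-1}\|\xi_y\|^2\\
+\Big\|\sum_{y<t}q_yg_y\Big\|^2+\Big\|\sum_{y<t}q_y\xi_y-\xi_{t-1}\Big\|^2 .
\end{multline*}
The first norm in the second line contributes at most $Q/4$. The noise terms have total expectation at most $(\frac{t-1}2+\frac54)\sigma^2\le\frac54t\sigma^2$. Summing over $r$ proves \eqref{eq:shared}.

\subsection{The Hard Instance}
Let $h\in[0,2]^\tau$. In this subsection, $t_k$, $V_k$, $\Phi_k$, $\mu$ and the index $n$ of \underline{T1} refer to the schedule $h/2$. Since $q_y>1/(W+1)$ for $y\ge W$,
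\begin{equation}\label{eq:tW}
t_k\le W+(W+1)V_k\qquad\text{for all }k .
\end{equation}
If $V_n<C_0$, part 1 of \underline{T1} gives $\bar\Gamma(h)\le2\mu=O(W)$.

Otherwise, let $n'\le n$ be the first index with $V_{n'}\ge C_0$. By \eqref{eq:U0} and \eqref{eq:speed},
\[
U_{n'}(-c)\le1/c\le V_{n'}\le U_{n'}(0).
\]
So $U_{n'}(\kappa)=V_{n'}$ for some $\kappa\in[-c,0]$. Let $F$ be the function of Lemma~5 with $G=\Phi_{n'}$. By \eqref{eq:tW}, $G=O(W)$. Let $\mathcal P$ be the set of points $X_{r,y}$, and let $\mathcal A$ be the set of averaged models of this run.

Call $X_{r',j}$ \emph{weak} if $\|u_j\|<1/2$. This requires $j>n'$ and $s_j>50$. We claim that the averaged model with indices $(r,y)$ is at distance at least $1$ from every weak point. Compare the two points in block $r'$, where the averaged model equals $0$, $\bar x_y$ or $\bar x$.
\begin{itemize}
\item If it equals $0$, or $\bar x_y$ with $y\le n'$, the second coordinates differ by more than $50$.
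\item Otherwise, its first coordinate is that of $\bar x$. By \eqref{eq:xbar}, the first coordinates differ by $V_{n'}-O(1)\ge1$.
\end{itemize}

We now add a coordinate that creates a gradient away from $\mathcal P$. Let $\zeta(X)=\min\{1,\operatorname{dist}(X,\mathcal P)\}$. For $X\in\mathcal P\cup\mathcal A$, consider the triple
\[
\Big((X,0),\ \tfrac12\big(\nabla F(X),\zeta(X)\big),\ \tfrac12F(X)\Big).
\]
The data of $F$ satisfy \eqref{eq:comp}, and $\zeta$ is $1$-Lipschitz. So for two new triples, the left-hand side of \eqref{eq:comp} is at most $(\frac18+\frac1{16})\|X-X'\|^2$, and they are compatible. Lemma~1 provides a $1$-smooth interpolant $\tilde F$. Since $F-\frac12\|\nabla F\|^2\ge\inf F$, it satisfies $\inf\tilde F\ge\frac12\inf F-\frac18$. Its initial gap is thus at most $RG/2+C_h$.

As $\zeta=0$ on $\mathcal P$, the run of $h$ on $\tilde F$ reproduces the run of $h/2$ on $F$. Let $X\in\mathcal A$. If $\zeta(X)<1/4$, then $X$ is within $1/4$ of a point of $\mathcal P$ that is not weak, and so $\|\nabla F(X)\|\ge1/4$. Hence $\|\nabla\tilde F(X,0)\|\ge1/8$ for every $X\in\mathcal A$. Letting $R\to\infty$ gives $\bar\Gamma(h)\le32G=O(W)$.\hfill$\square$

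\begin{thebibliography}{99}
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{Xu} X. Xu, R. Li, Z. Zhao, and H. Zhang, ``The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication,'' arXiv:2103.13026.
\bibitem{Abbas} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, ``The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions,'' \emph{Optim. Lett.}, 2022, arXiv:2104.05468.
\bibitem{Nova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``Faster convergence of local SGD for over-parameterized models,'' arXiv:2201.12719.
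\bibitem{Luner} A. Luner and B. Grimmer, ``On averaging and extrapolation for gradient descent,'' arXiv:2402.12493.
\bibitem{Ruan} Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong, ``Towards flexible device participation in federated learning,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{HEW} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, ``Heterogeneous-horizon exact-weight local SGD,'' arXiv:2604.24463.
\bibitem{Coop} J. Wang and G. Joshi, ``Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{Fradin} A. Fradin, P. Richt\'arik, and A. Tyurin, ``Local SGD and federated averaging through the lens of time complexity,'' arXiv:2509.23207.
\bibitem{Woodworth} B. Woodworth \emph{et al.}, ``Is local SGD better than minibatch SGD?'' in \emph{Proc. ICML}, 2020.
\bibitem{Glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{Proc. AISTATS}, 2022.
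\bibitem{Patel} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731.
\bibitem{Look} M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, ``Lookahead optimizer: $k$ steps forward, 1 step back,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Drori} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{Proc. ICML}, 2020.
\bibitem{Rotaru} T. Rotaru, F. Glineur, and P. Patrinos, ``Exact worst-case convergence rates of gradient descent: A complete analysis for all constant stepsizes over nonconvex and convex functions,'' arXiv:2406.17506.
\bibitem{Taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~3, pp. 1283--1313, 2017.
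\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Lasry} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, vol.~55, pp. 257--266, 1986.
\end{thebibliography}
\end{document}
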